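# Sieve maximum likelihood loses the root-$n$ rate for the slope in fixed effects panel data partially linear models with an unknown variance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian linear panel model with fixed effects and a constant error variance, maximum likelihood is inconsistent for the variance but efficient for the slope. We show that the slope is no longer protected when the variance is fitted as an unknown function of a covariate. There are $n$ subjects and a fixed number $T\ge2$ of periods. The Gaussian likelihood is maximized globally over variance functions that are constant on each of $K$ cells, where $K\to\infty$ and $K^4\ln n=o(n)$. Suppose that the errors are sub-Gaussian, the regressors are nondegenerate, and the variance covariate has a joint density bounded above and below. Then the error of the slope estimator is at least of order $\sqrt{\ln K/n}$, and the usual likelihood ratio test rejects the true slope with probability tending to one. For Gaussian errors and regressor innovations and an i.i.d. variance covariate, this order is exact, and we derive the limit distribution and a valid rescaling of the test. If these errors are also homoscedastic, the asymptotic variance is $\ln K/(2T)$ times that of the unweighted estimator. A vanishing lower bound on the fitted variance does not restore the root-$n$ rate.

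*AMS classifications:* primary 62G20; secondary 62G08.

*Keywords:* Fixed effects; Incidental parameter; Partially linear; Sieve maximum likelihood; Weighted least squares.

## 1. Introduction

Short panels allow a researcher to remove permanent differences between subjects, at the price of one unknown parameter per subject. Neyman and Scott [10] showed that such parameters can make maximum likelihood inconsistent. In static linear regression the damage is usually regarded as mild. The estimated variance is too small by the factor $(T-1)/T$, while the estimated slope is the efficient within estimator.

We study the fixed effects partially linear model

$$
Y_{it}=X_{it}^\top\beta+g(U_{it})+\mu_i+\sigma(V_{it})\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1.1}
$$

where $\beta\in\mathbb R^p$, the functions $g$ and $\sigma$ are unknown, and the $\mu_i$ are unrestricted. Hu, You and Zhou [7] observed that smoothing the squared residuals does not estimate $\sigma^2(\cdot)$ consistently. They corrected the smoother and reweighted once to improve the estimator of $\beta$. Fan, Feng and Niu [6] had constructed consistent variance estimators in the model without regressors. Related biases of fixed effects residuals are discussed in [4,16].

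This leaves a natural question. What happens to the slope if the mean and the variance function are fitted together by maximum likelihood? That estimator is the best fixed point of the familiar alternation between weighted least squares and averaging of squared residuals [11].

Existing theory suggests that little should go wrong. Any fixed weight function that is bounded above and below gives a root-$n$ consistent slope. Without fixed effects, nonparametric weights cost nothing to first order [1,14], and iterating parametric weights has only a second-order effect [3]. Two failures are known. Heteroscedastic likelihoods can be unbounded [5]. Carroll and Cline [2], the closest precedent we know, found slower than root-$n$ rates when each weight is computed from a few replicates. Neither applies here: our likelihood has a finite maximum with probability tending to one, and each variance parameter is estimated from about $nT/K\to\infty$ observations.

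Nevertheless, under the assumptions below, the maximum likelihood slope is not root-$n$ consistent, however slowly the number $K$ of variance parameters diverges. This holds for every fixed $T\ge2$, even with normal, homoscedastic errors. The reason is that the variance of the slope score is governed by the sum of the fitted weights, which is of order $n\ln K$, whereas the curvature of the likelihood is only of order $n$. In a Gaussian design we obtain the exact constant and the limit distribution.

Section 2 defines the estimator. Section 3 gives the properties of the weights that we need. Section 4 contains the main results, and Section 5 concludes. All proofs are in the Appendix.

## 2. The sieve maximum likelihood estimator

Fix $T\ge2$ and put $N=nT$. Let $\zeta(u)$ be a vector of $D=D_n$ basis functions, such as B-splines. Divide $[0,1]$ into cells $I_1,\dots,I_K$ of equal length. The candidate variance functions $s$ take a value $s_j>0$ on $I_j$, subject to $s_j\ge\epsilon_n$. The choice $\epsilon_n=0$ gives the unconstrained estimator. Let $(\widehat\beta_n,\widehat\theta,\widehat\mu,\widehat s)$ be a measurable global minimizer of

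$$
\sum_{i,t}\left[\ln s(V_{it})+\frac{\{Y_{it}-X_{it}^\top\beta-\zeta(U_{it})^\top\theta-\mu_i\}^2}{s(V_{it})}\right]. \tag{2.1}
$$

Given $s$, the minimizer is the weighted least squares dummy variables estimator of [7]. Given the mean parameters, it is

$$
s_j=\max(m_j,\epsilon_n), \tag{2.2}
$$

where $m_j$ is the mean squared residual in cell $j$.

Let $\widetilde s$ be the fitted variance function when $\beta$ is held at its true value, with ties broken lexicographically. Let $\mathrm{LR}_n$ be the resulting increase in the minimum of (2.1), that is, the likelihood ratio statistic for the true slope. Put

$$
L=\min(K,1/\epsilon_n),
$$

so that $L=K$ in the unconstrained case. Write $X_i,U_i,V_i$ for the covariates of subject $i$ in all periods.

**Assumption 1.** The $(X_i,U_i,V_i)$ are i.i.d., and $V_i$ has a density on $[0,1]^T$ that is bounded away from zero and infinity. The $\nu_{it}$ are i.i.d., independent of the covariates and sub-Gaussian, with mean 0 and variance 1. The function $\sigma^2$ is continuous, with minimum $a_->0$ and maximum $a_+$.

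**Assumption 2.** $K\to\infty$, $\epsilon_n\to0$, $K^4\ln n/n\to0$, $K^2D/n\to0$, and $K\inf_\theta\|g-\zeta^\top\theta\|_\infty\to0$.

## 3. The maximum likelihood weights

The exact constants require one further condition.

**Assumption 3.** $V_{i1},\dots,V_{iT}$ are i.i.d.

Define

$$
\widehat F(x)=\frac1N\sum_{i,t}1\{\widehat s(V_{it})\le x\},\qquad f_0=\frac1{2(T-1)a_-}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

(i) *There is a constant $C$ such that, with probability tending to one, the estimator exists,*

$$
\frac xC\le\widehat F(x)\le Cx\quad\text{for } \frac CL\le x\le1,
\qquad\text{and}\qquad
\frac{\ln L}C\le\frac1N\sum_{i,t}\frac1{\widehat s(V_{it})}\le C\ln L .
$$

(ii) *If Assumption 3 also holds, then for every $\omega_n\to\infty$ with $\omega_n^2\le L$,*

$$
\sup_{\omega_n/L\le x\le1/\omega_n}\left|\frac{\widehat F(x)}x-f_0\right|\to_p0,
\qquad
\frac1{N\ln L}\sum_{i,t}\frac1{\widehat s(V_{it})}\to_p f_0 .
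$$

*Both parts also hold for $\widetilde s$.*

**Remark 1.** The mechanism is as follows. If one observation of a subject receives a small variance, $\widehat\mu_i$ nearly interpolates it, and the weighted sum of squares stays bounded. A large penalty arises only when two observations of the same subject receive small variances. Giving the value $x$ to a fraction $F$ of the observations therefore gains about $F\ln(1/x)$ and incurs a penalty of order $F^2/x$. The best $x$ is of order $F$.

**Remark 2.** The effect is present at small $K$. Take $T=2$, $\sigma^2\equiv1$ and i.i.d. uniform $V_{it}$. The population criterion per observation is $K^{-1}\sum_j\ln s_j+K^{-2}\sum_{j,l}(s_j+s_l)^{-1}$. The best constant is the Neyman–Scott value $1/2$, which gives $0.307$. With $K=10$, one level at $0.06$ and nine at $0.6$ give $0.290$.

## 4. Estimation and testing of the parametric component

The first main result allows serially dependent, non-Gaussian regressors and skewed errors. Write $\dot X_{it}=X_{it}-T^{-1}\sum_uX_{iu}$, and let $X_{it1}$ be the first regressor.

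**Assumption 4.** For some constants $c,C>0$, $\mathrm E(\|\dot X_{it}\|^4\mid U_i,V_i)\le C$, and $\operatorname{var}(\sum_tk_tX_{it1}\mid U_i,V_i)\ge c\sum_tk_t^2$ whenever $\sum_tk_t=0$.

**Theorem 2** (*Failure of root-$n$ consistency*). *Under Assumptions 1, 2 and 4, there is a constant $C$ such that, for every $\delta>0$,*

$$
\limsup_{n\to\infty}\Pr\left(\|\widehat\beta_n-\beta\|\le\delta\sqrt{\ln L/n}\right)\le C\delta,
\qquad
\limsup_{n\to\infty}\Pr\left(\mathrm{LR}_n\le\delta^2\ln L\right)\le C\delta .
$$

*In particular, $\sqrt n\,\|\widehat\beta_n-\beta\|\to_p\infty$ and $\mathrm{LR}_n\to_p\infty$.*

For the limit distribution we take the likelihood to be correctly specified.

**Assumption 5.** The $\nu_{it}$ are normal, and $X_{it}=\xi_i+\hbar(U_{it})+\Pi_{it}$. The $\Pi_{it}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, and are independent of all the $U$, $V$ and $\nu$ variables. Each coordinate of $\hbar$ is within $O(n^{-1/2})$ of the span of $\zeta$ in the supremum norm.

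The $\xi_i$ may be correlated with the $\mu_i$. For twice continuously differentiable $g$ and $\hbar$ on a compact interval, all the rate conditions hold with $K\asymp n^{1/5}$ and $D\asymp n^{1/3}$ splines.

With $\widetilde w_{it}=1/\widetilde s(V_{it})$, define

$$
\bar w_n=\frac1N\sum_{i,t}\widetilde w_{it},\qquad
\gamma_n=\frac1N\sum_i\left(\sum_t\widetilde w_{it}-\frac{\sum_t\widetilde w_{it}^2}{\sum_t\widetilde w_{it}}\right).
$$

**Theorem 3** (*Exact rate and limit distribution*). *Let Assumptions 1–3 and 5 hold.*

(i) *We have $1/a_+-o_p(1)\le\gamma_n\le1/a_-+o_p(1)$, and*

$$
\gamma_n\sqrt{\frac{2T(T-1)a_-\,n}{\ln L}}\;(\widehat\beta_n-\beta)\rightsquigarrow\mathcal N(0,\Sigma^{-1}).
$$

(ii) *$(\gamma_n/\bar w_n)\,\mathrm{LR}_n\rightsquigarrow\chi^2_p$.*

(iii) *If the condition $\epsilon_n\to0$ is replaced by $\epsilon_n\equiv\epsilon>0$, then $\widehat\beta_n-\beta=O_p(n^{-1/2})$.*

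**Corollary 1.** *Under Assumptions 1–3 and 5, if $\sigma^2$ is constant, then*

$$
\sqrt{\frac n{\ln L}}\,(\widehat\beta_n-\beta)\rightsquigarrow\mathcal N\left(0,\frac{\sigma^2}{2T(T-1)}\Sigma^{-1}\right),
\qquad
\frac{2(T-1)}{\ln L}\,\mathrm{LR}_n\rightsquigarrow\chi^2_p .
$$

**Remark 3.** In Corollary 1 the unweighted estimator has the usual asymptotic variance $\sigma^2\Sigma^{-1}/\{n(T-1)\}$. The ratio of the two variances is $\ln L/(2T)$, so maximum likelihood has asymptotic relative efficiency zero. Multiplying $\widehat s$ by a degrees of freedom correction does not help, because it leaves the weighted fit unchanged.

**Remark 4.** The factor $\gamma_n/\bar w_n$ is computed from the fit under the null hypothesis, so Theorem 3(ii) gives a feasible test. For constant weights the factor equals the classical correction $(T-1)/T$. Here it tends to zero like $1/\ln L$.

## 5. Concluding remarks

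Fitting an increasingly flexible variance function by maximum likelihood transfers the incidental parameter problem from the variance to the slope. This supports removing the incidental parameter bias before forming weights, as in [6,7], or using the likelihood of the within-subject contrasts [12].

The results are asymptotic, and the factor $\ln L$ grows slowly. They concern global maximizers over step functions. We make no claim about local maxima at which an iterative algorithm may stop, or about other sieves for the variance.

## Appendix. Proofs of main results

Constants $c,C>0$ do not depend on $n$ and may change from line to line. "W.h.p." means with probability tending to one. We call the $s_j$ the levels of $s$ and write $w=1/s$. Let $n_j$ be the number of $V_{it}$ in $I_j$, and let $p_j=\mathrm En_j/N\asymp1/K$. Bernstein's inequality gives

$$
\max_j|n_j/(Np_j)-1|=O_p\bigl(\sqrt{K\ln n/n}\bigr)=o_p(1/K). \tag{A.1}
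$$

For $w\in[0,\infty)^K$ and a subspace $\mathcal M\subset\mathbb R^N$ of dimension at most $D+p$, define symmetric matrices by

$$
z^\top M_wz=\sum_i\min_\mu\sum_tw(V_{it})(z_{it}-\mu)^2,\qquad
z^\top R_wz=\min_{m\in\mathcal M}(z-m)^\top M_w(z-m).
$$

Both forms are nondecreasing and homogeneous of degree one in $w$, hence continuous for $w>0$. Also $0\le R_w\le M_w\le\|w\|_\infty I$, and $M_w-R_w$ has rank at most $D+p$. The vector $R_wz$ consists of the residuals multiplied by their weights.

For one subject, put

$$
S_t=s(V_{1t}),\quad A_t=\sigma^2(V_{1t}),\quad H_t=\Bigl(\sum_{u\ne t}S_u^{-1}\Bigr)^{-1},\quad B_t=\sum_{u\ne t}(H_t/S_u)^2A_u\le a_+ .
$$

The diagonal entries of this subject's block of $M_w$ are $1/(S_t+H_t)$. They are Lipschitz functions of its $T$ weights, including at zero. Define

$$
q_\varphi(w)=\frac1T\sum_t\mathrm E\frac{\varphi(V_{1t})}{S_t+H_t},\qquad \gamma(w)=q_1(w),
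$$

$$
J(s)=\sum_jp_j\ln s_j+q_{\sigma^2}(w),\qquad F(x)=\sum_jp_j1(s_j\le x).
$$

Since

$$
\frac1{T-1}\min_{u\ne t}S_u\le H_t\le\min_{u\ne t}S_u, \tag{A.2}
$$

Assumption 1 gives

$$
\gamma(w)\asymp\frac1{K^2}\sum_{j,l}\frac1{s_j+s_l},\qquad
\gamma(w)\ge\frac{c\|w\|_\infty}{K^2},\qquad
\gamma(w)\ge\frac{cF(x)^2}x. \tag{A.3}
$$

We need five lemmas. Assumptions 1 and 2 are in force throughout.

**Lemma A.1.** *Let the $V_{it}$ and $\mathcal M$ be measurable with respect to a $\sigma$-field $\mathcal F$. Let $z=z^0+d$, where $\|d\|_\infty$ is bounded by a nonrandom $o(1/K)$. Suppose that, given $\mathcal F$, the entries of $z^0$ are independent, centered and uniformly sub-Gaussian, with variances $\varphi(V_{it})$ for a fixed bounded $\varphi$. Then there is $\eta_n\to0$ such that w.h.p., for all $w\in[0,\infty)^K$,*

$$
\left|\frac{z^\top R_wz}N-q_\varphi(w)\right|+\left|\frac{\operatorname{tr}M_w}N-\gamma(w)\right|
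\le\frac{\eta_n}K\left\{\gamma(w)+\frac{\|w\|_\infty}K\right\}\le C\eta_n\gamma(w).
$$

**Proof.** The last inequality follows from (A.3). First let $d=0$. Fix $w$ in the grid $\{0,1/n,\dots,1\}^K$, and put $\Delta=\operatorname{diag}\{\varphi(V_{it})\}$ and $x=2K\ln(n+1)$.

The traces of $M_w$ and $M_w\Delta$ are sums of $n$ i.i.d. bounded nonnegative variables. By Bernstein's inequality, each is within $C\{\sqrt{n\gamma(w)x}+x\}$ of its mean, except with probability $2e^{-x}$. The Hanson–Wright inequality [15] gives

$$
|z^\top R_wz-\operatorname{tr}(R_w\Delta)|\le C(\|R_w\|_F\sqrt x+\|R_w\|x),
$$

except with conditional probability $2e^{-x}$. Here $\|R_w\|\le1$, $\|R_w\|_F^2\le\operatorname{tr}M_w$, and $0\le\operatorname{tr}\{(M_w-R_w)\Delta\}\le C(D+p)$. By a union bound, w.h.p. the left side in the lemma is at most

$$
C\left\{\sqrt{\gamma(w)K\ln n/n}+(K\ln n+D)/n\right\}
$$

throughout the grid.

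Any $w$ with $\|w\|_\infty=1$ lies between two grid points at which $q_\varphi$ and $\gamma$ differ by $O(1/n)$. Monotonicity extends the bound to such $w$. By Assumption 2 the bound is $o(1/K)\{\gamma(w)+1/K\}$, and homogeneity covers all $w$.

Finally, $d^\top R_wd\le T\|d\|_\infty^2\operatorname{tr}M_w$. By Cauchy–Schwarz, adding $d$ changes the quadratic form by at most $C\|d\|_\infty N\gamma(w)$. $\square$

Let $e_{it}=\sigma(V_{it})\nu_{it}$. Let $d$ be the vector of approximation errors for $g$, so that $\|d\|_\infty=o(1/K)$. For a constant $c_0\in(0,1]$ chosen below, put

$$
\underline s=\max(\epsilon_n,c_0/K)\in[c_0/L,1/L],\qquad \mathcal S_n=[\underline s,\infty)^K .
$$

Call $s\in\mathcal S_n$ *$\eta$-optimal* if $J(s)\le\inf_{\mathcal S_n}J+\eta/K$.

**Lemma A.2.** *W.h.p., (2.1) attains its minimum, both with the slope free and with the slope fixed at any value, and all minimizers have $s\in\mathcal S_n$. For some $\eta_n\to0$, both $\widehat s$ and $\widetilde s$ are $\eta_n$-optimal w.h.p. Every $1$-optimal $s$ satisfies $c\le\gamma(w)\le C$.*

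**Proof.** Apply Lemma A.1 to $z=e+d$, with $\mathcal M$ spanned by the regressors and the basis functions, and with $w$ the indicator of $I_j$. By (A.3), the residual sum of squares in cell $j$ is at least $cN/K^2$, whatever the mean parameters. Hence $m_j\ge c_0/K$ for a suitable $c_0$, and (2.2) allows us to restrict $s$ to $\mathcal S_n$. On that set the profile criteria are continuous and coercive, so minimizers exist.

By (A.3), the negative part of $\ln s$ has mean $\int_0^1F(x)\,dx/x\le C\sqrt{\gamma(w)}$. Since $q_{\sigma^2}\ge a_-\gamma$,

$$
\Omega(s):=1+\gamma(w)+\sum_jp_j|\ln s_j|\le C\{J(s)+C\}. \tag{A.4}
$$

Each of $\widehat s$ and $\widetilde s$ minimizes $\widehat J(s)=N^{-1}(\sum_jn_j\ln s_j+z^\top R_wz)$ for the appropriate $\mathcal M$. On $\mathcal S_n$ we have $\|w\|_\infty\le K/c_0$, so Lemma A.1 and (A.1) give

$$
|\widehat J(s)-J(s)|\le o(1/K)\,\Omega(s)\qquad(s\in\mathcal S_n). \tag{A.5}
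$$

Comparison with a constant function, using (A.4) and (A.5), shows that $J\le C$ at the minimizer of $\widehat J$. On $\{J\le C\}$ the error in (A.5) is $o(1/K)$, which proves near optimality.

If $s$ is $1$-optimal, then $\Omega(s)\le C$. This bounds $\gamma(w)$ above. Markov's inequality gives $F(C')\ge1/2$ for some constant $C'$, so (A.3) bounds it below. $\square$

The next lemma varies one level at a time. The function $h_j$ plays the role of the gradient function in mixture likelihood theory [9].

**Lemma A.3.** *There are constants $C,\Lambda$ such that every $1$-optimal $s$ satisfies $F(x)\le Cx$ for all $x>0$, and $F(x)\ge x/\Lambda$ for $\Lambda/L\le x\le1$.*

**Proof.** For one subject let $\bar e=\sum_{u\ne t}(H_t/S_u)e_u$. Then

$$
\min_\mu\sum_u\frac{(e_u-\mu)^2}{S_u}=\sum_{u\ne t}\frac{(e_u-\bar e)^2}{S_u}+\frac{(e_t-\bar e)^2}{S_t+H_t}.
$$

Taking expectations over the errors shows that $\sum_uA_u/(S_u+H_u)$ equals $(A_t+B_t)/(S_t+H_t)$ plus a term free of $S_t$.

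Choose the period $t$ uniformly at random, drop it from the notation, and let $\mathrm E_j$ and $\Pr_j$ be conditional on $V_{1t}\in I_j$. Put

$$
h_j(x)=\ln x+\mathrm E_j\frac{A+B}{x+H}.
$$

Two or more periods fall in $I_j$ with probability $O(K^{-2})$. Replacing $s_j$ by $x$ therefore changes $J$ by

$$
p_j\{h_j(x)-h_j(s_j)\}+O\bigl(K^{-2}/\min(x,s_j)\bigr).
$$

Consequently every $\eta$-optimal $s$ satisfies

$$
h_j(s_j)\le h_j(x)+C\eta+\frac C{K\min(x,s_j)}\qquad(x\ge\underline s). \tag{A.6}
$$

For $\eta\le1$ the last two terms are bounded by a constant.

Taking $x=2s_j$ gives

$$
C\ge\mathrm E_j\frac{(A+B)s_j}{(s_j+H)(2s_j+H)}\ge\frac{a_-\Pr_j(H\le s_j)}{6s_j}\ge\frac{cF(s_j)}{s_j}.
$$

This proves the upper bound at each level, and hence everywhere. By (A.2), $\Pr_j(H\le x)\le Cx$. Thus, for nonincreasing $\phi\ge0$,

$$
\mathrm E_j\phi(H)\le C\int_0^\infty\phi(u)\,du,\qquad\text{and in particular}\qquad \mathrm E_j\frac x{(x+H)^2}\le C. \tag{A.7}
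$$

Now let $\Lambda>1$ and $s_j\ge\Lambda/L$, and take $x=s_j/\Lambda$ in (A.6). This gives

$$
\ln\Lambda\le C+2a_+\mathrm E_j\left(\frac1{x+H}-\frac1{s_j+H}\right).
$$

On $\{H>s_j/T\}$ the integrand is at most $(T+1)s_j/(s_j+H)^2$, which has bounded mean by (A.7). On the complement it is at most $\Lambda/s_j$, and by (A.2) the complement has probability at most $CF(s_j-)$. Hence

$$
\ln\Lambda\le C_1+C_1\Lambda F(s_j-)/s_j,
$$

with $C_1$ independent of $\Lambda$. Choosing $\ln\Lambda=2C_1$ yields $F(s_j-)\ge s_j/\Lambda$. For $x\in[\Lambda/L,1]$, apply this to the smallest level above $x$. If there is none, then $F(x)=1$. $\square$

Let $k(y)=e^y/(1+e^y)^2$. This is an even probability density, and its Fourier transform $\pi\xi/\sinh(\pi\xi)$ has no real zero. By Wiener's theorem [8, Chapter II], its translates span a dense subspace of $L^1(\mathbb R)$.

**Lemma A.4.** *Let $\rho$ be a positive measure on $\mathbb R$ with $\sup_y\rho([y,y+1])<\infty$. Suppose that a bounded function $\psi\ge0$ satisfies $\psi'=1-k*\rho$ and vanishes on the support of $\rho$. Then $\rho$ is Lebesgue measure.*

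**Proof.** Let $\Phi$ be right-continuous with $d\Phi=dy-\rho(dy)$, and choose its additive constant so that $k*\Phi=\psi$. Since $|\Phi(y)-\Phi(u)|\le C(1+|y-u|)$, the difference $\Phi-\psi$ is bounded. Hence $\Phi$ is bounded.

We have $\psi\,d\Phi=\psi\,dy$. Integrating by parts, and using that $k'$ is odd to cancel the integral over $[-\ell,\ell]^2$, we obtain

$$
\int_{-\ell}^{\ell}\psi\,dy=[\psi\Phi]_{-\ell}^{\ell}-\int_{|y|\le\ell}\int_{|u|>\ell}\Phi(y)k'(y-u)\Phi(u)\,du\,dy. \tag{A.8}
$$

The integral of $|k'(y-u)|$ over this region is bounded in $\ell$. Thus $\psi$ is integrable. Being Lipschitz, it tends to zero at $\pm\infty$.

By Wiener's theorem, $\chi*\Phi\to0$ at $\pm\infty$ for every $\chi\in L^1$. Take for $\chi$ the uniform densities on $[0,\delta]$ and $[-\delta,0]$. Since $\Phi(y)-y$ is nonincreasing, we get $\limsup_{|y|\to\infty}|\Phi(y)|\le\delta$. Hence $\Phi\to0$ at $\pm\infty$.

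The right side of (A.8) now tends to zero, so $k*\Phi=\psi\equiv0$. Wiener's theorem gives $\Phi\equiv0$. $\square$

**Lemma A.5.** *Let Assumption 3 hold. Consider a nonrandom sequence of $\eta_n$-optimal functions, where $\eta_n\to0$. If $x_n\to0$ and $Lx_n\to\infty$, then $F(x_n)/x_n\to f_0$.*

**Proof.** Put $a_j=\mathrm E\{\sigma^2(V_{11})\mid V_{11}\in I_j\}$. By independence, $h_j(x)=h(a_j,x)$, where

$$
h(a,x)=\ln x+\mathrm E\frac{a+B}{x+H}.
$$

*Step 1: small levels occur only where $a_j$ is close to $a_-$.* Fix $\delta>0$. For large $n$, the cells with $a_l\le a_-+\delta$ have total probability bounded away from zero. Since $F(x)\le Cx$, one of them has $s_l\ge c_\delta$.

Suppose that $a_j\ge a_-+2\delta$, and put $\kappa(x)=\mathrm E(x+H)^{-1}$. Add (A.6) for cell $j$ at $x=s_l$ to (A.6) for cell $l$ at $x=s_j$. This gives

$$
(a_j-a_l)\{\kappa(s_j)-\kappa(s_l)\}\le C,
$$

so $\kappa(s_j)\le C/\delta+1/c_\delta$. The second of those two inequalities also gives $\ln s_l\le\ln s_j+2a_+\kappa(s_j)+C$. Hence $s_j$ is bounded below by a positive constant depending on $\delta$.

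*Step 2: rescaling.* Define measures on $(0,\infty)$ by $m_n((0,u])=F(x_nu)/(f_0x_n)$. By Lemma A.3, every subsequence has a further subsequence along which $m_n$ converges vaguely to a measure $m$ satisfying

$$
cu\le m((0,u])\le Cu\qquad(u>0). \tag{A.9}
$$

Let $\rho$ be the image of $m(du)/u$ under the logarithm. Its mass on unit intervals is bounded.

Put $\psi_n(y)=h(a_-,x_ne^y)-h(a_-,x_n)$. With $x=x_ne^y$,

$$
\psi_n'(y)=1-\mathrm E\frac{(a_-+B)x}{(x+H)^2},
$$

which is uniformly bounded by (A.7).

Fix $y$ and a large $\ell$. Let $S_{(1)}\le S_{(2)}$ be the two smallest of the $T-1$ levels entering $H$, with $S_{(2)}=\infty$ if $T=2$. Split the expectation into three events.

- The event $\{S_{(1)}>\ell x_n\}$ contributes $O(1/\ell)$, by (A.2) and (A.7).
- The event $\{S_{(1)}\le\ell x_n,\ S_{(2)}\le\sqrt{x_n}\}$ has probability $O(x_n^{3/2})$, so it contributes $o(1)$.
- On the remaining event, $H/S_{(1)}\to1$ uniformly. By Step 1 and the uniform continuity of $\sigma^2$, also $B\to a_-$ uniformly.

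Moreover, $\Pr(S_{(1)}\le x_nu)=(T-1)F(x_nu)+O(x_n^2)$ for $u\le\ell$, and $2a_-(T-1)f_0=1$. Letting $n\to\infty$ and then $\ell\to\infty$ gives

$$
\psi_n'(y)\to1-\int\frac{e^y}{(e^y+u)^2}\,m(du)=1-(k*\rho)(y).
$$

Hence $\psi_n$ converges locally uniformly to a Lipschitz function $\psi$ with this derivative.

*Step 3: identification.* Each $y_0$ in the support of $\rho$ is a limit of numbers $\ln(s_{j_n}/x_n)$. By Step 1, $a_{j_n}\to a_-$. By (A.7), replacing $a_-$ with $a_{j_n}$ changes $\psi_n'$ by $o(1)$ uniformly.

Apply (A.6) at $x=x_ne^y$. This value is eventually admissible, and the error terms vanish because $Kx_n\ge Lx_n\to\infty$. We obtain $\psi(y_0)\le\psi(y)$ for all $y$. By (A.9), the support of $\rho$ meets every interval of a certain fixed length, so $\psi$ is bounded.

Lemma A.4, applied to $\psi-\min\psi$, shows that $m(du)=du$. The limit does not depend on the subsequence, so $m_n((0,1])\to1$. $\square$

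**Proof of Theorem 1.** Lemma A.5 holds uniformly over $\eta_n$-optimal functions and over $x\in[\omega_n/L,1/\omega_n]$, since otherwise a violating sequence could be selected. The statements about $\widehat F$ now follow from (A.1) and Lemmas A.2, A.3 and A.5.

For the weights, use

$$
\sum_j\frac{p_j}{s_j}=\int_{\underline s}^\infty\frac{F(x)}{x^2}\,dx .
$$

By Lemma A.3 this is of order $\ln L$. Under Assumption 3, take $\omega_n=\ln L$. The interval $[\omega_n/L,1/\omega_n]$ contributes $\{f_0+o(1)\}\ln L$, and the rest contributes $O(\ln\ln L)$. $\square$

From now on $\mathcal M$ is spanned by the basis functions alone, and $X$ is the $N\times p$ matrix of regressors. At the slope $\beta+b$, the criterion profiled over $(\theta,\mu)$ is

$$
P(b,s)=\sum_jn_j\ln s_j+z(b)^\top R_wz(b),\qquad z(b)=e+d-Xb .
$$

Let $s^b$ be the lexicographically smallest minimizer of $P(b,\cdot)$, or the constant 1 if there is none. Thus $s^0=\widetilde s$. Write $R^b=R_{1/s^b}$ and $r^b=R^bz(b)$.

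Suppose that $s^b$ is $1$-optimal. By (2.2), $m_j=s^b_j$ except in cells at the lower bound $\epsilon_n$, where $m_j\le s_j^b$. By Lemma A.3, those cells contain $O(n\epsilon_n)$ observations. Therefore

$$
\|r^b\|^2=\sum_j\frac{n_jm_j}{(s^b_j)^2}=\sum_{i,t}\frac1{s^b(V_{it})}+O(n),
\qquad
z(b)^\top R^bz(b)=N\{1+O(\epsilon_n)\}. \tag{A.10}
$$

**Proof of Theorem 2.** We first bound the curvature. For $t\ne u$, the sum

$$
\sum_i\|\dot X_i\|_F^2\,1(V_{it}\in I_j,\ V_{iu}\in I_l)
$$

has mean and variance $O(n/K^2)$. By Chebyshev's inequality, all these sums are at most $Cn/K^2$, except with probability $O(K^4/n)$. Bound each block of $M_w$ by its trace, and use (A.2) and (A.3). This gives $\|X^\top R_wX\|\le Cn\gamma(w)$ for all $w$. By Lemma A.2, w.h.p. this is at most $C_2n$ at both $1/\widehat s$ and $1/\widetilde s$.

Let $G=X^\top r^0$ and $\widehat b=\widehat\beta_n-\beta$. Evaluating $P(\cdot,\widetilde s)$ at $G/(C_2n)$ gives a lower bound for $\mathrm{LR}_n$. The inequality $P(0,\widetilde s)\le P(0,\widehat s)$ gives an upper bound, because $\widehat b$ minimizes the quadratic $P(\cdot,\widehat s)$. Together,

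$$
\frac{\|G\|^2}{C_2n}\le\mathrm{LR}_n\le P(0,\widehat s)-P(\widehat b,\widehat s)\le C_2n\|\widehat b\|^2. \tag{A.11}
$$

It remains to bound $\|G\|$ from below. The vector $r^0$ depends only on $(U,V,\nu)$, and each of its blocks $r^0_i$ sums to zero. Given $(U,V,\nu)$, the first coordinate $G_1$ is therefore a sum of $n$ independent variables, with variance at least $c\|r^0\|^2$ by Assumption 4. Their third absolute central moments sum to at most $C\sum_i\|r_i^0\|^3$. Whatever the conditional mean, the Berry–Esseen inequality gives

$$
\Pr\bigl(|G_1|\le\delta\|r^0\|\,\bigm|\,U,V,\nu\bigr)\le C\delta+C\max_i\|r_i^0\|/\|r^0\|. \tag{A.12}
$$

By (A.10) and Theorem 1, $\|r^0\|^2\ge cn\ln L$ w.h.p.

Write $r^0=M_wz-(M_w-R_w)z$, with $z=z(0)$ and $w=1/\widetilde s$. The largest block of $M_wz$ has norm $O_p(K\sqrt{\ln n})=o_p(\sqrt n)$. Lemma A.1, applied with $\mathcal M$ and with $\{0\}$, gives

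$$
\|(M_w-R_w)z\|^2\le CK\,z^\top(M_w-R_w)z=o_p(n).
$$

So the last term of (A.12) is $o_p(1)$, and both claims follow from (A.11). $\square$

**Proof of Theorem 3.** The weights may change discontinuously with $b$. We therefore bound the profile likelihood between two quantities that have the same limit law.

A linear change of coordinates gives $\Sigma=I_p$. The matrices $R_w$ annihilate subject effects and $\mathcal M$. We may thus take $X=\Pi+d_X$, where $d_X$ depends only on $U$ and has entries $O(n^{-1/2})$. Define

$$
u(b)=e-\Pi b,\qquad y_{it}(b)=\frac{u_{it}(b)}{\sigma^2(V_{it})+\|b\|^2}.
$$

*Step 1: uniform approximations.* Conditionally on $(U,V)$, apply Lemma A.1 to $z(0)$, $y(0)$, the columns of $X$, and their pairwise sums. Polarization shows that, w.h.p. and uniformly on $\mathcal S_n$,

$$
\left\|\frac{X^\top R_wX}N-\gamma(w)I_p\right\|+\left\|\frac{X^\top R_wz(0)}N\right\|+\left|\frac{y(0)^\top R_wz(0)}N-\gamma(w)\right|\le o(1/K)\{1+\gamma(w)\}. \tag{A.13}
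$$

We work on an event of probability tending to one on which all the preceding bounds hold and $\|e\|+\|\Pi\|_F\le C\sqrt n$.

At $w=1/\widehat s$, (A.13) and Lemma A.2 give $\widehat b=o(1/K)$. For $\|b\|\le1/K$, (A.13) shows that $P(b,\cdot)/N$ satisfies (A.5). So all these $s^b$ are $o(1)$-optimal, uniformly in $b$. By (A.10) and the proof of Theorem 1, uniformly over this ball,

$$
\|r^b\|=N\tau\{1+o(1)\},\qquad \tau=\sqrt{f_0\ln L/N}.
$$

The second part of (A.10) gives $q_{\sigma^2}(1/\widetilde s)\to_p1$. Also $\gamma_n=\operatorname{tr}(M_{1/\widetilde s})/N=\gamma(1/\widetilde s)+o_p(1)$. Since $a_-\gamma\le q_{\sigma^2}\le a_+\gamma$, the stated bounds on $\gamma_n$ follow.

*Step 2: the score at a fixed slope.* Write $b=\tau v$ with $\|b\|\le1/K$, and set

$$
\gamma^v=\gamma(1/s^b),\qquad \Gamma^v=\frac{X^\top R^bX}N=\gamma^vI_p+o(1),\qquad Z^v=\frac{X^\top R^bz(0)}{N\tau}.
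$$

Let $\Pi^\perp=\Pi+y(b)b^\top$. Given $(U,V)$, this matrix is independent of $u(b)$. Its rows are independent centered normal vectors with covariances $I_p-bb^\top/\{\sigma^2(V_{it})+\|b\|^2\}$.

Both $s^b$ and $r^b$ are functions of $(U,V,u(b))$. Given these variables,

$$
W^v=(\Pi^\perp)^\top r^b/\|r^b\|
$$

is therefore centered normal, with covariance at most $I_p$ and within $O(\|b\|^2)$ of $I_p$. If $r^b=0$, we use a fixed unit vector in place of $r^b/\|r^b\|$, so this statement holds without restriction to any event.

We have

$$
N\tau Z^v=\|r^b\|W^v+d_X^\top r^b-\{y(b)^\top r^b\}b+N\Gamma^vb .
$$

Use Cauchy–Schwarz in the seminorm defined by $R^b$. In this seminorm, the columns of $d_X$ have size $O(1)$, the vectors $y(0)$ and $z(b)$ have size $O(\sqrt n)$, and $Xb$ has size $o(\sqrt n)$. The vector $y(b)-y(0)$ has Euclidean norm $O(\sqrt n/K)$, so its seminorm is $O(\sqrt{n/K})$.

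Hence $d_X^\top r^b=O(\sqrt n)$, and (A.13) gives $y(b)^\top r^b=N\{\gamma^v+o(1)\}$. The last two terms in the display cancel to first order. Uniformly in $v$,

$$
Z^v=\{1+o(1)\}W^v+o(1+\|v\|). \tag{A.14}
$$

*Step 3: a pointwise expansion.* Define

$$
\lambda(v)=\frac{P(0,s^0)-P(b,s^b)}{2N\tau^2}.
$$

The inequalities $P(b,s^b)\le P(b,s^0)$ and $P(0,s^0)\le P(0,s^b)$ yield

$$
v^\top Z^0-\tfrac12v^\top\Gamma^0v\;\le\;\lambda(v)\;\le\;v^\top Z^v-\tfrac12v^\top\Gamma^vv. \tag{A.15}
$$

Fix $v$. Given $(U,V)$, the Kullback–Leibler divergence between the normal laws of $z(b)$ and $z(0)$ is $O(n\|b\|^4+\|b\|^2)=o(1)$. The variable $\gamma^v$ is the same function of $(U,V,z(b))$ as $\gamma^0$ is of $(U,V,z(0))$. Their laws thus differ by $o(1)$ in total variation.

Take any subsequence along which $\gamma^0$ converges in distribution. By Step 2, $(W^v,\gamma^v)$ and $(W^0,\gamma^0)$ have the same limit law, and so do the two outer terms of (A.15). The difference of their arctangents is bounded, is nonnegative w.h.p., and has mean tending to zero. By tightness, the difference of the terms themselves is $o_p(1)$. Consequently, along the full sequence,

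$$
\lambda(v)=v^\top W^0-\tfrac12\gamma^0\|v\|^2+o_p(1). \tag{A.16}
$$

*Step 4: passage to the maximizer.* We use convexity, in the spirit of [13]. On the ball $\|v\|\le1/(K\tau)$, whose radius diverges, $\lambda$ is a maximum of quadratics with uniformly bounded Hessians. Thus $\lambda(v)+C\|v\|^2$ is convex. On any cube of side $\ell$ in this ball,

$$
\sup\lambda\le\max_{\text{vertices}}\lambda+C\ell^2. \tag{A.17}
$$

Fine grids, (A.17), and the left inequality in (A.15) make (A.16) uniform on compact sets.

For tightness, (A.14) and (A.15) give

$$
\lambda(v)\le C\|v\|(1+\|W^v\|)-c\|v\|^2. \tag{A.18}
$$

Cover the shell $2^j\le\|v\|\le2^{j+1}$ by a bounded number of cubes of side $\delta2^j$, with $\delta$ small and fixed. For large $j$, (A.17) and (A.18) show that $\lambda<0$ on the shell, unless $\|W^v\|\ge c2^j$ at one of the vertices. That event has probability $O(4^{-j})$. Since $\widehat b=o(1/K)$, only shells whose covering cubes lie in the ball are needed. The maximizer $\widehat v=\widehat b/\tau$ satisfies $\lambda(\widehat v)\ge\lambda(0)=0$, so summing over $j$ gives $\widehat v=O_p(1)$.

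Since $\gamma^0$ is bounded away from zero, it follows that

$$
\gamma^0\widehat v=W^0+o_p(1),\qquad
\frac{\mathrm{LR}_n}{f_0\ln L}=2\lambda(\widehat v)=\frac{\|W^0\|^2}{\gamma^0}+o_p(1).
$$

Here $W^0\sim\mathcal N(0,I_p)$, $\gamma_n=\gamma^0+o_p(1)$, and $\bar w_n/(f_0\ln L)\to_p1$. This proves (i) and (ii). Corollary 1 is the case $a_-=a_+$.

For (iii), Lemmas A.1 and A.2 and the bound (A.13) remain valid with a fixed $\epsilon$. By (2.2), $\|r^b\|^2\le N/\epsilon$ and $z(b)^\top R^bz(b)\le N$. Repeating Step 2 with $\tau=N^{-1/2}$ gives $\|Z^v\|\le C(1+\|W^v\|)+o(\|v\|)$. Thus (A.15), (A.17) and (A.18) still hold, and the shell argument gives $\widehat b=O_p(n^{-1/2})$. $\square$
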